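# Tight Coreset Bounds for Probabilistic k-Median Clustering

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A noisy sensor reading, or a record that may belong to one of several entities, is better described by a probability distribution than by a point. To cluster such data, one has to commit every uncertain point, or *node*, to a center before its location is revealed. Minimizing the expected sum of distances under this rule is the *assigned probabilistic $k$-median problem*.

A *coreset* replaces a large instance by a small weighted one that has nearly the same cost for every choice of $k$ centers. For uncertain data, it can be large for two reasons: it may have many nodes, or its nodes may list many locations. Lammersen, Schmidt, and Sohler [14] introduced coresets that bound both numbers. In this paper, we determine, up to polylogarithmic factors, how small both can be made in Euclidean spaces of unrestricted dimension.

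### 1.1 Related Work

**Clustering Uncertain Data.** Cormode and McGregor [6] obtained a constant-factor approximation for the assigned problem by clustering the 1-medians of the nodes. Euclidean approximation schemes are due to Ding and Xu [7] and to Bhattacharya, Jaiswal, and Kumar [3].

The main theorem of [14] (Theorem 25 of the report) gives a coreset in $\mathbb R^d$ with $\tilde O(k^2d\varepsilon^{-2})$ nodes, each with $\tilde O(d\varepsilon^{-2})$ locations. The hidden logarithms depend on the number of nodes, on the weights, and on the smallest probability. Their Theorem 27 maintains this coreset in a data stream, and Fichtenberger and Schmidt [10] developed a heuristic from it. We know of no later improvement of these size bounds, and of no lower bound beyond those for certain data.

**Clustering Certain Data.** For ordinary points, the optimal coreset size is known. Throughout the paper, let
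$$\kappa:=\min\{k^{1/3},\,1/\varepsilon\}.$$
Following work that includes [9, 11], Cohen-Addad et al. [4, 5] and Huang, Li, and Wu [13] proved the upper bound $\tilde O(k\kappa\varepsilon^{-2})$. A matching lower bound for weighted subsets of the input was given in [13] for $\varepsilon=\Omega(k^{-1/3})$, and by Hu, Huang, Li, and Xu [12] for all $\varepsilon$.

The construction in [14] replaces each distribution by a 1-median coreset, which can require $\tilde\Omega(\varepsilon^{-2})$ locations. Even if the optimal bounds for certain data were attained at both levels, their product would thus be $k\kappa\varepsilon^{-4}$.

### 1.2 Our Contribution

We show that, for all $k\ge2$, the optimal total number of locations is
$$\tilde\Theta\big(\min\{k^{4/3}\varepsilon^{-3},\ k\varepsilon^{-4}\}\big).$$
So uncertainty costs a factor of $1/\varepsilon$ over certain data. The following table omits logarithmic factors. In our bounds, these depend only on $k$ and $\varepsilon$.

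| | nodes | locations per node | total |
|---|---|---|---|
| Upper bound of [14] | $k^2d\varepsilon^{-2}$ | $d\varepsilon^{-2}$ | $k^2d^2\varepsilon^{-4}$ |
| Upper bound, Theorem 12 | $k\kappa\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $k\kappa\varepsilon^{-3}$ |
| Lower bound, Theorem 18 | $k\kappa\varepsilon^{-2}$ | $\varepsilon^{-1}$ | $k\kappa\varepsilon^{-3}$ |

Our coreset uses only input locations and can be maintained in a data stream (Theorem 20). The lower bound holds in dimension $O(\varepsilon^{-2})$, even for coresets with arbitrary new nodes and locations.

The idea of the construction is that a coreset node need not be accurate for all centers. It suffices that it is accurate in expectation for each fixed center set, because uniformity over center sets can come from averaging over nodes. Euclidean distance is a squared Hilbert distance, so vector balancing meets this weaker requirement with $O(\sqrt{\log 2k}/\varepsilon)$ locations. The balancing step follows the kernel thinning literature [8, 15, 17] and uses the Gram–Schmidt walk [1]. Nodes are chosen by importance sampling [9]. The analysis carries the chaining strategy of [5, 13], including the grouping of clusters by their distance to the centers, over to distributions.

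The lower bound takes its layout from [12, 13]: separated blocks, orthogonal cluster centers, query centers shared between clusters, and characters of limited independence. The new parts are a noise distribution that no sparse node can imitate, queries that detect sparse nodes without cancellation, and the treatment of arbitrary coreset nodes.

## 2 Preliminaries

Logarithms are binary, $\|\cdot\|$ is the Euclidean norm, and $0<\varepsilon,\delta\le1/2$. Time and space are measured on a real RAM.

A weighted probabilistic point affects the cost only through the products of its weight and its realization probabilities. We therefore define a *node* as a nonzero finite measure $\mu$ on $\mathbb R^d$ with finite support. The points of the support are its *locations*, and $|\mu|$ is its total mass. A *center set* is a nonempty set of at most $k$ points. Requiring exactly $k$ points is equivalent, since one can add remote centers.

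**Definition 1** (Probabilistic $k$-Median). *For a node $\mu$, a finite family $V$ of nodes, and a center set $C$, let*
$$f_\mu(c):=\int\|x-c\|\,d\mu(x),\qquad F_\mu(C):=\min_{c\in C}f_\mu(c),\qquad \operatorname{cost}(V,C):=\sum_{\mu\in V}F_\mu(C).$$

**Definition 2** (Coreset). *A finite family $U$ of nodes is a $(k,\varepsilon)$-coreset of $V$ if $|\operatorname{cost}(U,C)-\operatorname{cost}(V,C)|\le\varepsilon\operatorname{cost}(V,C)$ for all center sets $C$. We write $\operatorname{size}(U)$ for the sum of the numbers of locations of its nodes.*

In [14], coreset nodes are input nodes equipped with new weights and new distributions over the input locations. Our coreset has this form. As in [14], the sampled nodes form a multiset, and we give each copy its own distribution.

The triangle inequality gives, for all points $a,c$,
$$\big|f_\mu(c)-|\mu|\cdot\|a-c\|\big|\le f_\mu(a).\tag{1}$$
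A random vector $\zeta$ is *$s$-subgaussian* if $\mathbf E\,e^{\langle w,\zeta\rangle}\le e^{s^2\|w\|^2/2}$ for all $w$. Such a vector has mean zero. Besides the inequalities of Chernoff, Hoeffding, and McDiarmid, we use the following results.

**Lemma 3** ([16]). *There is a map $\varphi$ from $\mathbb R^d$ to a Hilbert space with $\|\varphi(x)-\varphi(x')\|^2=\|x-x'\|$ for all $x,x'$.*

**Lemma 4** ([1]). *Given vectors $v_1,\dots,v_t\in\mathbb R^t$ of norm at most $1$, one can draw signs $\sigma_i$ in $O(t^4)$ time and $O(t^2)$ space such that $\sum_i\sigma_iv_i$ is $\sqrt{40}$-subgaussian.*

**Lemma 5** (Symmetrization and Dudley's bound, see [18]). *Let $P$ denote expectation under a distribution on a finite set, and $P_N$ the average over $N$ independent samples. Let $\mathcal G$ be a class of functions whose norms $(P_Ng^2)^{1/2}$ are at most $b$. Let $\mathcal N(u)$ be its covering number at radius $u$ in this norm, and let $0<\beta<b$. Here $b$ and $\beta$ may depend on the sample. Then*
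$$\mathbf E\sup_{g\in\mathcal G}|(P_N-P)g|=O\Big(\mathbf E\Big[\beta+\frac1{\sqrt N}\int_\beta^{2b}\sqrt{\log (2\mathcal N(u))}\,du\Big]\Big).$$

## 3 Coreset for Euclidean k-Median

### 3.1 Coreset Construction

Let $V=\{\mu_1,\dots,\mu_n\}$. Let $t$ be the smallest power of two with $t\ge\sqrt{\log 2k}/\varepsilon$. For a sufficiently large constant $c_0$, set
$$N:=\big\lceil c_0k\varepsilon^{-2}\big(\kappa\log^5(k/\varepsilon)+\log(1/\delta)\big)\big\rceil .$$
The construction has three steps.

*Step (i)* finds a rough clustering, as in [6, 14]. For each $i$, compute a point $y_i$ with $f_{\mu_i}(y_i)\le4\min_cf_{\mu_i}(c)$. Then compute a set $A=\{a_1,\dots,a_K\}$ of $K\le2k$ *anchors* with
$$\sum_i|\mu_i|\operatorname{dist}(y_i,A)=O(1)\cdot\min_C\sum_i|\mu_i|\operatorname{dist}(y_i,C).$$
Let $a_{j(i)}$ be an anchor nearest to $y_i$, and discard unused anchors. Put
$$M_j:=\sum_{j(i)=j}|\mu_i|,\qquad \Phi_j:=\sum_{j(i)=j}f_{\mu_i}(a_j),\qquad\Phi:=\sum_j\Phi_j,\qquad\Delta_j:=\frac{\Phi_j+\Phi/K}{M_j}.$$
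If $\Phi=0$, the anchors with masses $M_j$ form an exact coreset, and we stop.

*Step (ii)* draws $N$ indices independently, choosing $i$ with probability
$$q_i:=\frac{f_{\mu_i}(a_{j(i)})+\Delta_{j(i)}|\mu_i|}{3\Phi}.$$
These numbers sum to $1$.

*Step (iii)* applies Lemma 6 below to each drawn node $\mu_i$, with fresh randomness for every draw. This gives a node $\tilde\mu_i$ with at most $t$ locations. We call $\nu:=\tilde\mu_i/q_i$ a *sample* with *label* $j(i)$. The coreset $U$ consists of the $N$ nodes $\nu/N$.

### 3.2 Correctness

**Thinning a Single Node**

**Lemma 6.** *Let $\mu$ be a node, let $f_\mu(y)\le4\min_cf_\mu(c)$, and let $t$ be a power of two. One can draw a node $\tilde\mu$ on at most $t$ of the locations of $\mu$ such that*

*(a) $|\tilde\mu|\le2|\mu|$ and $f_{\tilde\mu}\le18f_\mu$ always hold;*

*(b) $\mathbf E|\tilde\mu|=|\mu|$;*

*(c) $\mathbf E|F_{\tilde\mu}(C)-F_\mu(C)|=O(\sqrt{\log 2k}/t)\,F_\mu(C)$ for each center set $C$.*

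*Proof.* Scale so that $|\mu|=1$, and let $r:=f_\mu(y)$. If $r=0$, take $\tilde\mu=\mu$. Otherwise, let $\lambda(x):=2r/(r+\|x-y\|)$. Then $d\mu/\lambda$ is a probability distribution. By (1),
$$r+\|y-c\|\le9f_\mu(c)\quad\text{for all }c.\tag{2}$$
Translate the map of Lemma 3 so that $\varphi(y)=0$. Then $\|\varphi(x)\|^2=\|x-y\|$ and
$$\|x-c\|=\|x-y\|+\|c-y\|-2\langle\varphi(x),\varphi(c)\rangle.$$
Define
$$\Psi(x):=\frac{(r,\ \|x-y\|,\ \sqrt r\,\varphi(x))}{r+\|x-y\|},\qquad w_c:=2\,(\|c-y\|,\ r,\ -2\sqrt r\,\varphi(c)).$$
We have $\|\Psi(x)\|\le1$ and $\langle w_c,\Psi(x)\rangle=\lambda(x)\|x-c\|$. Moreover, $\|w_c\|^2\le6(r+\|c-y\|)^2$, so $\|w_c\|\le23f_\mu(c)$.

Draw $t$ batches of $t$ points each, independently from $d\mu/\lambda$. In each round, pair up the batches and merge each pair into one batch. To merge $(z_1,\dots,z_t)$ and $(z'_1,\dots,z'_t)$, apply Lemma 4 to the vectors $(\Psi(z_i)-\Psi(z_i'))/2$, written in an orthonormal basis of their span. Keep $z_i$ if $\sigma_i=1$, and $z_i'$ otherwise. When one batch remains, let $\tilde\mu$ put mass $\lambda(z)/t$ on each of its entries $z$.

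Since $\lambda\le2$ and $\lambda(x)\|x-y\|\le2r$, we get $|\tilde\mu|\le2$ and $f_{\tilde\mu}(c)\le2r+2\|y-c\|$. With (2), this proves (a).

Let $\zeta$ be the mean of $\Psi$ over the last batch, minus $\int\Psi\,d\mu/\lambda$. The error of the initial $t^2$ points is $(1/t)$-subgaussian by Hoeffding's lemma. In a round that leaves $b$ batches, each of the $b$ merges changes the overall mean by a vector that is conditionally $\sqrt{40}/(bt)$-subgaussian. The squared parameters add up to at most
$$\frac1{t^2}+\sum_{b=1,2,4,\dots}\frac{40}{bt^2}=\frac{81}{t^2}.$$
Hence $\zeta$ is $(9/t)$-subgaussian. Since $|\tilde\mu|-1=\langle(2,0,0),\zeta\rangle$, we obtain (b).

Finally, $f_{\tilde\mu}(c)-f_\mu(c)=\langle w_c,\zeta\rangle$, and therefore
$$|F_{\tilde\mu}(C)-F_\mu(C)|\le F_\mu(C)\max_{c\in C}\frac{|\langle w_c,\zeta\rangle|}{f_\mu(c)}.$$
The maximum is over the absolute values of at most $k$ variables that are $O(1/t)$-subgaussian. Its expectation is $O(\sqrt{\log 2k}/t)$. □

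**Bicriteria Approximation**

For the analysis, scale all masses so that $\Phi=1/54$. By Lemma 6(a), every sample $\nu$ with label $j$ then satisfies
$$f_\nu(a_j)+\Delta_j|\nu|\le1.\tag{3}$$
The label $j$ has probability $\pi_j=(2\Phi_j+\Phi/K)/(3\Phi)\ge1/(3K)$. For a center set $C$, write $d_j:=\operatorname{dist}(a_j,C)$ and
$$g_C(\nu,j):=F_\nu(C)-|\nu|\,d_j.$$
By (1) and (3), we have $|g_C|\le1$.

**Claim 7.** *For every center set $C$, each of $\Phi$, $\sum_jM_jd_j$, and $\sum_j\pi_jd_j/\Delta_j$ is $O(\operatorname{cost}(V,C))$. In particular, $\operatorname{cost}(V,C)=\Omega(1)$.*

*Proof.* By (1), $|\mu_i|\operatorname{dist}(y_i,C)\le5F_{\mu_i}(C)$. Thus
$$\Phi\le\sum_i\big(f_{\mu_i}(y_i)+|\mu_i|\operatorname{dist}(y_i,A)\big)=O(\operatorname{cost}(V,C)).$$
Again by (1), $\sum_jM_jd_j\le\Phi+\operatorname{cost}(V,C)$. The last bound follows from $\pi_j\le\Delta_jM_j/\Phi$. □

**Bounding the Number of Center Sets**

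The next claim is the standard perceptron covering argument (compare [20]).

**Claim 8.** *Given $m$ unit vectors $w_i$ and $0<\beta\le1$, the unit ball can be split into at most $\min\{(2m+1)^{4/\beta^2},(3/\beta)^m\}$ classes such that $|\langle w_i,u-u'\rangle|\le\beta$ for all $i$ whenever $u,u'$ lie in the same class.*

*Proof.* For the second bound, round each inner product. For the first, start with the residual $u$. While its inner product with some $\pm w_i$ exceeds $\beta/2$, subtract $\beta/2$ times that vector. Each step lowers the squared norm by more than $\beta^2/4$, so there are at most $4/\beta^2$ steps. Classify $u$ by its sequence of steps. □

**Lemma 9.** *Fix the $N$ samples, a nonempty set $J\subseteq[K]$, and numbers $1\le R\le N$ and $1/N\le\gamma\le1$. The center sets that satisfy $d_j\le R\Delta_j$ for all $j\in J$ can be split into*
$$\exp\big(O(k\min\{R^2,|J|\}\,\gamma^{-2}\log N)\big)$$
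*classes such that, for $C,C'$ in the same class, $|g_C-g_{C'}|\le12\gamma$ on all samples with label in $J$.*

*Proof.* We consider only samples with label in $J$. Let $X$ consist of their locations and the anchors $a_j$ with $j\in J$. Write a center as $c=p+su$, where $p$ is a point of $X$ nearest to $c$, $s\ge0$, and $\|u\|=1$. The *signature* of $c$ consists of:

1. the point $p$;
2. the integers $\min\{\lfloor|\nu|s/\gamma\rfloor,\lfloor R/\gamma\rfloor+1\}$, for all samples $\nu$;
3. the class of $u$ in Claim 8, with $\beta=\gamma$, for the directions of the nonzero vectors $x-a_j$, where $x$ is a location of a sample with label $j$;
4. the class of $u$ in Claim 8, with $\beta=\gamma/R$, for the directions of the nonzero vectors $a_j-p$, $j\in J$.

The integers in item 2 are monotone in $s$, so they take $O(NR/\gamma)$ joint values. As $t,K\le N$, the logarithm of the number of signatures is $O(\min\{R^2,|J|\}\gamma^{-2}\log N)$.

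Let $c=p+su$ and $c'=p+s'u'$ have the same signature. Let $\nu$ be a sample with label $j$ and $f_\nu(c)\le R$. We claim that $f_\nu(c')\le f_\nu(c)+11\gamma$.

Every location $x$ of $\nu$ has $\|x-c\|\ge s$. Hence $|\nu|s\le R$, and item 2 gives $|\nu|\cdot|s-s'|\le\gamma$. For $c'':=p+su'$, this implies $f_\nu(c')\le f_\nu(c'')+\gamma$. Next,
$$\|x-c''\|^2-\|x-c\|^2=2s\langle x-p,u-u'\rangle.$$
Using $\|x-c\|\ge s$ and items 3 and 4, we obtain
$$\|x-c''\|-\|x-c\|\le2|\langle x-p,u-u'\rangle|\le2\gamma\|x-a_j\|+\frac{2\gamma}R\|a_j-p\|.$$
Here $\|a_j-p\|\le2\|a_j-c\|$, and $|\nu|\cdot\|a_j-c\|\le R+1\le2R$ by (1) and (3). Integration gives $f_\nu(c'')\le f_\nu(c)+2\gamma+8\gamma$, which proves the claim.

Now classify $C$ by the signatures of its centers and the integers $\lfloor d_j/(\gamma\Delta_j)\rfloor$, $j\in J$. The number of classes is as stated. By (1) and (3), $F_\nu(C)\le f_\nu(a_j)+R\Delta_j|\nu|\le R$. So the claim applies to the best center of $C$, and likewise to that of $C'$. It gives $|F_\nu(C)-F_\nu(C')|\le11\gamma$. The terms $|\nu|d_j$ differ by at most $\gamma$. □

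**Bounding the Sampling Error**

**Lemma 10.** *With probability at least $1-2\delta$, the family $U$ is a $(k,O(\varepsilon))$-coreset of $V$.*

*Proof.* Let $P$ and $P_N$ denote the expectation and the sample average over $(\nu,j)$. Then $\operatorname{cost}(U,C)=P_NF_\nu(C)$. By Lemma 6(c), every $C$ satisfies
$$PF_\nu(C)=\sum_i\mathbf EF_{\tilde\mu_i}(C)=(1\pm O(\varepsilon))\operatorname{cost}(V,C).$$
It remains to bound $P_N-P$ on both terms of $F_\nu(C)=|\nu|d_j+g_C(\nu,j)$.

For fixed $j$, the variable $\Delta_j|\nu|\cdot\mathbf 1[\text{the label is }j]$ lies in $[0,1]$. By Lemma 6(b), its mean is $\Delta_jM_j\ge\Phi/K$. By Chernoff's bound, with probability $1-\delta$ all $K$ sample averages are within a factor $1\pm\varepsilon$ of their means. The error in the first term is then at most $\varepsilon\sum_jM_jd_j=O(\varepsilon)\operatorname{cost}(V,C)$ for all $C$.

For the second term, let
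$$Z:=\sup_C\frac{|(P_N-P)g_C|}{\operatorname{cost}(V,C)}.$$
Let $\Gamma$ be the largest ratio between the empirical frequency of a label and its probability. We always have $\Gamma\le3K$, and $\Pr[\Gamma>2]\le Ke^{-N/(9K)}$. Hence $\mathbf E\Gamma=O(1)$.

Let $R$ and $\theta$ range over the powers of two in $[1,2/\varepsilon]$ and $[1/(3K),1]$, respectively. Let $\mathcal G_{R,\theta}$ consist of the functions $g_C\cdot\mathbf 1[j\in J]$ for which $\pi(J)\le\theta$ and $d_j\le R\Delta_j$ on $J$. Such a set $J$ has at most $3K\theta$ elements, and there are at most $2^K$ choices for it. Let $Z_{R,\theta}$ be the supremum of $|(P_N-P)g|$ over $\mathcal G_{R,\theta}$.

These functions have empirical norm at most $b:=\sqrt{\Gamma\theta}$, and Lemma 9 bounds their covering number at radius $12\gamma b$. Lemma 5 with $\beta=12b/N$ gives
$$\mathbf EZ_{R,\theta}=O\bigg(\sqrt{\frac{k\theta\min\{R^2,3K\theta\}}N}\,\log^{3/2}N\bigg).\tag{4}$$

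Given $C$, put each label $j$ into the set $J_R$ for the smallest $R$ with $d_j\le R\Delta_j$. By Claim 7, the labels with no such $R$ have total probability $O(\varepsilon)\operatorname{cost}(V,C)$. For nonempty $J_R$, choose $\theta$ with $\theta/2<\pi(J_R)\le\theta$. Claim 7 then gives $1+R\theta=O(\operatorname{cost}(V,C))$. Therefore
$$Z=O\Big(\varepsilon(\Gamma+1)+\sum_{R,\theta}\frac{Z_{R,\theta}}{1+R\theta}\Big).$$
Now observe that
$$\frac{\theta\min\{R^2,3K\theta\}}{(1+R\theta)^2}\le\min\Big\{R,\frac{3K}{R^2}\Big\}.$$
The square roots of the right side, summed over $R$, form two geometric series with total $O(\sqrt\kappa)$. There are $O(\log N)$ values of $\theta$. By (4) and the choice of $N$,
$$\mathbf EZ=O\big(\varepsilon+\sqrt{k\kappa/N}\,\log^{5/2}N\big)=O(\varepsilon).$$
Changing one sample changes $Z$ by $O(1/N)$. By McDiarmid's inequality, $Z=O(\varepsilon)$ with probability $1-\delta$. □

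### 3.3 Running Time

A location $x$ drawn from $\mu_i/|\mu_i|$ satisfies $\mathbf Ef_{\mu_i}(x)\le2\min_cf_{\mu_i}(c)$. By Markov's inequality, the best of $\lceil\log(n/\delta)\rceil$ draws is a valid $y_i$ with probability $1-\delta/n$. For the anchors, we use the following result on sampling proportional to distance. It extends to weighted points by replication and continuity.

**Lemma 11** ([19]). *Given $n$ weighted points in $\mathbb R^d$, one can choose at most $2k$ of them in $O(ndk)$ time whose expected cost as centers is $O(1)$ times the optimal $k$-median cost.*

The best of $O(\log(1/\delta))$ runs is a valid set $A$ with probability $1-\delta$.

**Theorem 12.** *Given a family $V$ of $n$ nodes in $\mathbb R^d$, one can compute a family $U$ that is a $(k,\varepsilon)$-coreset of $V$ with probability $1-\delta$. The number of nodes in $U$ is*
$$N=O\Big(\min\{k^{4/3}\varepsilon^{-2},k\varepsilon^{-3}\}\log^5\frac k\varepsilon+k\varepsilon^{-2}\log\frac1\delta\Big).$$
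*Each of them is supported on at most $t=O(\sqrt{\log 2k}/\varepsilon)$ locations of one input node. The running time is*
$$O\big(d\operatorname{size}(V)\log(n/\delta)+ndk\log(1/\delta)+N(dt^3+t^5)\big).$$

*Proof.* Step (i) fails with probability at most $2\delta$. Correctness follows from Lemma 10 after dividing $\varepsilon$ and $\delta$ by constants.

The first two terms of the running time cover Step (i) and the preparation of the sampling distributions. Lemma 6 never evaluates $\varphi$, because the required inner products are given by Euclidean distances. Each of its $t-1$ merges computes and factors a $t\times t$ Gram matrix and applies Lemma 4. This takes $O(dt^2+t^4)$ time. □

## 4 Lower Bound for Euclidean k-Median

We place copies of one noise distribution at many sites. Centers near the data will force most of the mass of a coreset onto nodes with many locations. Centers far from the data will force most sites to receive mass. Together, these two facts multiply the two lower bounds.

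### 4.1 The Hard Instance

The notation of this section is independent of Section 3. Let $k\ge2$ and $L:=\lceil\log(1/\varepsilon)\rceil\ge2$. We write $X\lesssim X'$ if $X\le L^{O(1)}X'$, with an absolute constant in the exponent.

Fix positive integers $R,T\le2^L$ and $M\le4^L$, where $R$ is a power of two with $2R^3\le k$. Set
$$G:=\lfloor k/(2R^3)\rfloor,\qquad D_1:=3\log R,\qquad D_2:=4L^2,\qquad D:=D_1+D_2,$$
$$\rho:=\sqrt{D+D^2(L+1)},\qquad H:=12\rho DR,\qquad Q:=2H^2D^3.$$
Note that $D,\rho,H/R\lesssim1$. Our space is the orthogonal sum of five parts:

- a line containing $GR$ *block origins*, spaced $10\sqrt Q$ apart;
- an *anchor space* with orthonormal basis $e_1,\dots,e_{R^2}$;
- a *label space* with orthonormal basis $e'_1,\dots,e'_D$ and coordinates $x_l:=\langle x,e_l'\rangle$;
- a *noise space* $\mathbb R^{L+1}$;
- a *spare space* of dimension $4^L$.

The total dimension is $O(\varepsilon^{-2})$.

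The *anchors* of the block with origin $o$ are the points $o+He_j$. There are $GR^3\le k/2$ anchors in all. A *site* is a point $a+(\alpha,z)$, where $a$ is an anchor and $(\alpha,z)\in\{\pm1\}^{D_1}\times\{\pm1\}^{D_2}$ lies in the label space. The sites with the same $a$ and $\alpha$ form a *cell*.

For $u\subseteq[D_2]$, let $\chi_u(z):=\prod_{l\in u}z_l$. For a function $\phi$ on $\{\pm1\}^{D_2}$, let $\hat\phi(u):=\sum_z\phi(z)\chi_u(z)$.

**Lemma 13.** *There is a set $Z\subseteq\{\pm1\}^{D_2}$ of size $M$ such that, for all $Z'\subseteq Z$ and all functions $\phi$ on $\{\pm1\}^{D_2}$,*
$$\Big|\sum_{z\in Z'}\phi(z)\Big|\le2\sqrt{2LM}\,\big(\mathbf E_u|\hat\phi(u)|+4^{-L}\|\phi\|_1\big),$$
*where $u$ is a uniformly random subset of $[D_2]$.*

*Proof.* Choose $Z$ greedily so that no coordinatewise product of between $1$ and $2L$ distinct elements is the all-one vector. Each step excludes at most $M^{2L-1}<2^{D_2}$ candidates.

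Let $S(u):=\sum_{z\in Z'}\chi_u(z)$. The moment $\mathbf ES^{2L}$ counts the $2L$-tuples from $Z'$ in which every element occurs an even number of times. It is therefore at most $(2LM)^L$. With $\tau:=2\sqrt{2LM}$, we have $|S|\le\tau+S^{2L}/\tau^{2L-1}$, and the last term has mean at most $\tau4^{-L}$. The lemma follows from $\sum_{z\in Z'}\phi(z)=\mathbf E[S\hat\phi]$ and $|\hat\phi|\le\|\phi\|_1$. □

Call a site *occupied* if $z\in Z$. The number of occupied sites is
$$W:=GR^6M\ge kR^3M/4.$$
Fix a set $Y\subseteq\{D\}\times\{\pm D\}^L$ of $T$ points in the noise space, and a probability vector $\xi$ on $Y$. The instance $V$ has one node for each occupied site $p$. This node puts mass $\xi_y/2$ on each of $p+y$ and $p-y$, for every $y\in Y$. All its locations are at distance $\rho$ from the anchor of $p$.

### 4.2 Choosing the Noise

For $c,y\in Y$, let
$$A_{cy}:=\tfrac12\Big(\sqrt{D+\|c-y\|^2}+\sqrt{D+\|c+y\|^2}\Big).$$
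The vectors $(\sqrt D,c\pm y)$ have norm at most $2\rho$, and their average has norm $\rho$. So $\rho\le A_{cy}\le2\rho$. Put $g_\xi:=A\xi$.

Every input node with anchor $a$ pays $g_\xi(c)$ for the center $a+c$. It pays the same for a center at distance $\sqrt{g_\xi(c)^2-\rho^2}$ from $a$ in a spare direction. For a probability measure $\nu$ on the ball of radius $2\rho$ around $0$, we measure the failure of these ties by
$$\operatorname{err}_\xi(\nu):=\sum_{c\in Y}\Big|\int\Big(\|x-c\|-\sqrt{\|x\|^2+g_\xi(c)^2-\rho^2}\Big)\,d\nu(x)\Big|.$$

**Lemma 14.** *Let $\gamma:=1/3200$. There are an absolute constant $c_1>0$ and a choice of $\xi$ such that $\operatorname{err}_\xi(\nu)>\gamma$ for every such $\nu$ with at most $c_1T/L^2$ locations.*

*Proof.* We first show that
$$\|A\beta\|\ge\|\beta\|/100\quad\text{whenever }\textstyle\sum_y\beta_y=0.\tag{5}$$
Define $\tilde\beta(\pm y):=\beta_y/2$ on the $2T$ points of $Y\cup-Y$. Let $B_s$ be the positive semidefinite matrix $(e^{-s\|y-y'\|^2})$ on these points. The identity $\sqrt v=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-sv})s^{-3/2}ds$ gives
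$$-\beta^{\mathsf T}A\beta=\frac1{2\sqrt\pi}\int_0^\infty e^{-sD}\,\tilde\beta^{\mathsf T}B_s\tilde\beta\ s^{-3/2}\,ds.$$
For $s\ge1/D$, the off-diagonal entries of a row of $B_s$ sum to at most $2Te^{-4D}\le1/2$. Hence $\tilde\beta^{\mathsf T}B_s\tilde\beta\ge\|\beta\|^2/4$. The range $1/D\le s\le2/D$ alone contributes at least
$$\frac{(2-\sqrt2)\sqrt D}{8e^2\sqrt\pi}\|\beta\|^2\ge\frac{\|\beta\|^2}{100}.$$
This proves (5).

Let $m:=\lfloor c_1T/L^2\rfloor$, where $c_1\le1$. We may assume $m\ge1$, so $T\ge2$. The integrands in $\operatorname{err}_\xi$ depend on $x$ only through its projection onto the noise space and its distance from that space. As functions of this vector in $\mathbb R^{L+2}$, they are $2$-Lipschitz and bounded by $3\rho$.

Round these vectors toward zero with accuracy $\gamma/(4T)$, and round the probability vector of $\nu$ with $\ell_1$-accuracy $\gamma/(6\rho T)$. This changes $\operatorname{err}_\xi(\nu)$ by at most $\gamma$, for all $\xi$. The measures with at most $m$ locations are thereby represented by $2^{O(mL^2)}$ rounded measures.

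Fix a rounded measure $\nu$, and let $\Xi$ be the set of $\xi$ with $\operatorname{err}_\xi(\nu)\le2\gamma$. For $g>\rho$ and $\|x\|\le2\rho$, the derivative of $\sqrt{\|x\|^2+g^2-\rho^2}$ with respect to $g$ is at least $1/2$. Thus any $\xi,\xi'\in\Xi$ satisfy $\|A\xi-A\xi'\|_1\le8\gamma$.

It follows that $A\Xi$ lies in the intersection of a hyperplane with an $\ell_1$-ball of radius $8\gamma$. Dropping the coordinate in which the unit normal is largest shows that its $(T-1)$-dimensional volume is at most $\sqrt T(16\gamma)^{T-1}/(T-1)!$. The probability simplex has volume $\sqrt T/(T-1)!$. By (5), $\Xi$ occupies at most a fraction $(1600\gamma)^{T-1}=2^{-(T-1)}$ of the simplex.

For small $c_1$, the $2^{O(c_1T)}$ sets $\Xi$ do not cover the simplex. Any uncovered $\xi$ has the required property. □

We fix this $\xi$ and call a node *sparse* if it has at most $c_1T/L^2$ locations.

### 4.3 Assigning Coreset Nodes to Sites

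Let $U$ be any $(k,\varepsilon)$-coreset of $V$. Sending a single center to infinity shows that the total mass of $U$ is $(1\pm\varepsilon)W$.

**Lemma 15.** *By moving locations of $U$, one can obtain a family $U'$ with the following properties, for some unit vector $e_0$ in the spare space.*

*(a) Each $\nu\in U'$ has a site $p_\nu$, with anchor $a_\nu$, such that every location $x$ of $\nu$ satisfies $x\perp e_0$, $\|x-a_\nu\|\le2\rho$, and $|x_l-(p_\nu)_l|\le1/(6D^2)$ for all $l\in[D]$.*

*(b) Every center set $C$ satisfies $|\operatorname{cost}(U',C)-\operatorname{cost}(V,C)|\lesssim\varepsilon(W+\operatorname{cost}(V,C))$.*

*Proof.* Moving locations changes every cost by at most the total of mass times distance moved. For (b), it suffices to keep this total $\lesssim\varepsilon W$.

The cost of $U$ for the set of anchors is at most $2\rho W$. This also bounds the integral of the norm of the spare component over all nodes. Averaging over the $4^L$ spare basis vectors, we find one, $e_0$, with $\sum_\nu\int|\langle x,e_0\rangle|\,d\nu\le2^{-L}\cdot2\rho W$. Project all locations onto $e_0^\perp$. We keep the name $U$ for the result, which satisfies (b).

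Let $C_0$ be the set of anchors. For $l\in[D]$, let $C_l$ consist of the points $a\pm2e'_l$ for all anchors $a$. For $0\le l\le D$, all locations of an input node are at distance exactly $\rho$ from a common nearest center in $C_l$. Hence
$$\operatorname{cost}(V,C_l)=\rho W,\qquad\operatorname{cost}(V,C_l+\rho e_0)=\sqrt2\rho W.$$
For $\nu\in U$, let $c_{\nu,l}+\rho e_0$ be its best center in $C_l+\rho e_0$, and put $r_l(x):=\|x-c_{\nu,l}\|$. For $r\ge0$, rationalizing the right side shows that
$$\frac{(r-\rho)^2}{4(r+\rho)}\le\sqrt{r^2+\rho^2}-\frac{r+\rho}{\sqrt2}.$$
Since $\sum_\nu\int r_l\,d\nu\ge\operatorname{cost}(U,C_l)$, we get
$$\sum_\nu\int\frac{(r_l-\rho)^2}{4(r_l+\rho)}\,d\nu\le\operatorname{cost}(U,C_l+\rho e_0)-\frac{\operatorname{cost}(U,C_l)+(1-\varepsilon)\rho W}{\sqrt2}\lesssim\varepsilon W.$$
Thus $\psi_\nu:=\sum_{l=0}^D(r_l-\rho)^2/(r_l+\rho)$ satisfies $\sum_\nu\int\psi_\nu\,d\nu\lesssim\varepsilon W$.

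Let $a_\nu:=c_{\nu,0}$ and $\eta:=1/(6D^2\rho)$. Call a location of $\nu$ *good* if $|r_l-\rho|\le\eta$ for all $0\le l\le D$. Suppose $\nu$ has a good location. Then each $c_{\nu,l}$ is within $4\rho$ of $a_\nu$, so for $l\ge1$ it equals $a_\nu+2\sigma_le'_l$ with a sign $\sigma_l$. Set $p_\nu:=a_\nu+\sigma$. Every good location $x$ satisfies
$$|4\sigma_lx_l-4|=|r_0^2-r_l^2|\le4\rho\eta,$$
and hence (a). If $\nu$ has no good location, let $p_\nu$ be any site with anchor $a_\nu$.

Move every location of $\nu$ that is not good to $p_\nu$. Such a location has $\psi_\nu\ge\eta^2/(3\rho)$. Since $(r-\rho)^2/(r+\rho)\ge r-3\rho$, it moves by at most $r_0+\rho\le4\rho+\psi_\nu\lesssim\psi_\nu$. The total is $\lesssim\varepsilon W$. □

Moving locations does not increase their number, so it suffices to study $U'$.

### 4.4 Counting Nodes and Locations

**Lemma 16.** *The sparse nodes of $U'$ have total mass $\lesssim\varepsilon TW$.*

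*Proof.* Fix $c\in Y$, and let $h:=\sqrt{g_\xi(c)^2-\rho^2}$. Let $C$ and $C'$ be the set of anchors translated by $c$ and by $he_0$, respectively. Their union has at most $k$ points.

The costs of $V$ for $C$, $C'$, and $C\cup C'$ all equal $g_\xi(c)W\lesssim W$. By Lemma 15(a), each node of $U'$ is served by a translate of its own anchor. Lemma 15(b) therefore gives
$$\sum_{\nu\in U'}|f_\nu(a_\nu+c)-f_\nu(a_\nu+he_0)|=\operatorname{cost}(U',C)+\operatorname{cost}(U',C')-2\operatorname{cost}(U',C\cup C')\lesssim\varepsilon W.$$
Sum this over $c\in Y$. By Lemma 14, applied to $\nu/|\nu|$ translated by $-a_\nu$, every sparse node contributes more than $\gamma|\nu|$. □

The *mass of a site* $p$ is the total mass of the nodes $\nu\in U'$ with $p_\nu=p$.

**Lemma 17.** *The number of occupied sites of mass less than $1/4$ is $\lesssim\varepsilon R\sqrt M\,W$.*

*Proof.* Fix $u\subseteq[D_2]$, and let $n_u(z)$ be the number of $l\in u$ with $z_l=-1$. We construct two center sets whose costs differ by a weighted count of sites.

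*Centers for one block.* Consider a block with origin $o$. Give each of its cells $(j,\alpha)$ a threshold $b_{j\alpha}\in\{-1,\dots,D_2\}$. Call the site $o+He_j+(\alpha,z)$ *counted* if $n_u(z)>b_{j\alpha}$. For each $\alpha$, define the affine function
$$\ell_\alpha(x):=\sum_{l\in u}\frac{1-x_{D_1+l}}2+D\sum_{l\le D_1}(1-\alpha_lx_l)-\frac1H\sum_jb_{j\alpha}\langle x,e_j\rangle.$$
At the site $p=o+He_j+(\alpha',z)$, its value is $n_u(z)-b_{j\alpha}$ if $\alpha=\alpha'$, and at least $2D-D_2\ge1$ otherwise. So $\min_\alpha\ell_\alpha(p)$ is at least $1$ if $p$ is counted, and at most $0$ if not.

The gradient $v_\alpha$ of $\ell_\alpha$ has label coordinates of absolute value at most $D$. Its anchor component has norm at most $DR/H=1/(12\rho)$. By Lemma 15(a), every location $x$ of a node $\nu$ in this block satisfies
$$|\ell_\alpha(x)-\ell_\alpha(p_\nu)|\le\tfrac16+\tfrac16=\tfrac13.\tag{6}$$
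Since $H^2\|v_\alpha\|^2\le Q$ and $\ell_\alpha(o)\ge0$, we may define
$$c_\alpha:=o-Hv_\alpha+\sqrt{Q+2H\ell_\alpha(o)-H^2\|v_\alpha\|^2}\;e_0,\qquad c^\theta:=o+\sqrt{Q+2H\theta}\;e_0$$
for $\theta\in\{1/3,2/3\}$. For $x\perp e_0$, these centers satisfy
$$\|x-c_\alpha\|^2=\|x-o\|^2+Q+2H\ell_\alpha(x),\qquad\|x-c^\theta\|^2=\|x-o\|^2+Q+2H\theta.$$

Serve the block by $c^\theta$ and all the $c_\alpha$. If $p_\nu$ is counted, then (6) shows that $c^\theta$ is a best center for $\nu$, for both values of $\theta$. Otherwise, some $c_\alpha$ is at least as good as either $c^\theta$. Hence raising $\theta$ from $1/3$ to $2/3$ raises the cost of $\nu$ by $\int w\,d\nu$ if $p_\nu$ is counted, and by $0$ if not, where
$$w(x):=\|x-c^{2/3}\|-\|x-c^{1/3}\|=\frac{2H/3}{\|x-c^{2/3}\|+\|x-c^{1/3}\|}.$$
The same holds for the input nodes.

As $\|x-o\|\le2H$, both distances lie in $[\sqrt Q,\sqrt{2Q}]$. Thus $1\le6D^{3/2}w(x)\le\sqrt2$. On all input locations, $w$ takes the same value $w_0$. For every site $p$, define
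$$\phi(p):=\frac1{w_0}\sum_{\nu:\,p_\nu=p}\int w\,d\nu-\mathbf 1[p\text{ is occupied}].$$
This function depends neither on $u$ nor on the thresholds. Its first term is at most twice the mass of $p$, so $\|\phi\|_1\le4W$.

*Combining blocks.* Split the blocks into $R$ groups of $G$ blocks, and call one group active. Serve each active block as above, with its own thresholds, and each other block by its anchors. The number of centers is
$$G(R^3+1)+G(R-1)R^2\le2GR^3\le k.$$
The centers and locations of a block lie within $\sqrt{2Q}$ of its origin, so every node is served within its block. For both values of $\theta$, the cost of $V$ is at most $\sqrt{2Q}\,W/R+\rho W\lesssim W$. Subtracting the two instances of Lemma 15(b) gives
$$\Big|\sum_{p\text{ active and counted}}\phi(p)\Big|\lesssim\varepsilon W.\tag{7}$$

For a cell $B$, regard the restriction of $\phi$ to $B$ as a function $\phi_B$ of $z$. Fix $b\in\{-1,\dots,D_2-1\}$, and let $s_B:=\sum_{z:\,n_u(z)>b}\phi_B(z)$. Give threshold $b$ to the cells with $s_B>0$, and threshold $D_2$, which counts nothing, to the others. Then do the same for $s_B<0$. Summing (7) over both choices and all $R$ groups yields $\sum_B|s_B|\lesssim\varepsilon RW$.

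The character $\chi_u=(-1)^{n_u}$ is a linear combination of the $D_2+1$ functions $\mathbf 1[n_u>b]$, with coefficients of absolute value at most $2$. Hence $\sum_B|\hat\phi_B(u)|\lesssim\varepsilon RW$ for every $u$.

Finally, apply Lemma 13 in each cell, with $Z'$ indexing its occupied sites of mass less than $1/4$. Each such site has $\phi<-1/2$. Summing over the cells bounds their number by
$$4\sqrt{2LM}\Big(\mathbf E_u\sum_B|\hat\phi_B(u)|+4^{-L}\cdot4W\Big)\lesssim\varepsilon R\sqrt M\,W.\qquad\square$$

**Theorem 18.** *For all $k\ge2$ and $0<\varepsilon\le1/2$, there is a family $V$ of probability distributions in dimension $O(\varepsilon^{-2})$ such that every $(k,\varepsilon)$-coreset of $V$ contains*
$$\Omega\bigg(\frac{\min\{k^{4/3}\varepsilon^{-2},k\varepsilon^{-3}\}}{\log^{O(1)}(1/\varepsilon)}\bigg)$$
*nodes that each have $\Omega(\varepsilon^{-1}/\log^{O(1)}(1/\varepsilon))$ locations.*

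*Proof.* Let $L^{c_2}$, with $c_2\ge0$, bound the factors hidden in Lemmas 16 and 17. The constant $c_2$ does not depend on $R$, $M$, or $T$. Put $\varepsilon':=16L^{c_2}\varepsilon$. If $\varepsilon$ is below a suitable absolute constant, then $L\ge2$ and $\varepsilon'\le1$. Let $R$ be the largest power of two not exceeding $\min\{(k/2)^{1/3},1/\varepsilon'\}$, and set
$$M:=\lfloor(\varepsilon'R)^{-2}\rfloor,\qquad T:=\lfloor1/\varepsilon'\rfloor.$$

By Lemma 17, at most $W/16$ occupied sites have mass less than $1/4$. By Lemma 16, the sparse nodes have total mass at most $W/16$. So at most $W/4$ sites reach mass $1/4$ with sparse nodes alone. It follows that at least $W/2$ sites carry a node that is not sparse, and these nodes are distinct. The theorem follows from $W\ge kR/(8\varepsilon'^2)$, $\kappa\lesssim R$, and $1/\varepsilon\lesssim T$.

For larger $\varepsilon$, it suffices to prove a bound of $k$ nodes. Take $k$ distinct certain points. Using them as centers shows that each coreset node is concentrated on one of them. Leaving one of them out shows that each carries a node. □

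The assumption $k\ge2$ is necessary. For $k=1$, the cost depends only on the sum of the nodes, so a coreset for certain data applies.

## 5 The Streaming Algorithm

We use the model of [14]. At most $n$ nodes arrive one after another, each as a consecutive sequence of at most $m$ location–mass pairs. The bounds $n$ and $m$ are known. As in [14], we apply the merge-and-reduce technique [2, 11] at two levels.

**Observation 19.** *A union of $(k,\varepsilon)$-coresets is a $(k,\varepsilon)$-coreset of the union. A $(k,\varepsilon_1)$-coreset of a $(k,\varepsilon_2)$-coreset of $V$ is a $(k,(1+\varepsilon_1)(1+\varepsilon_2)-1)$-coreset of $V$.*

**Theorem 20.** *There is a one-pass algorithm that, with probability $1-\delta$, outputs a $(k,\varepsilon)$-coreset with the size bounds of Theorem 12. It stores*
$$\min\{k^{4/3}\varepsilon^{-3},k\varepsilon^{-4}\}\cdot\log^{O(1)}\frac{knm}{\varepsilon\delta}$$
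*points and numbers. Its time per pair is $d\cdot\operatorname{poly}(k,1/\varepsilon,\log(nm/\delta))$.*

*Proof.* Use Theorem 12 with precision $\varepsilon':=\varepsilon/(c_3\log(2nm))$ and failure probability $\delta/(c_3nm)$, for a large constant $c_3$. Let $S$ be the resulting bound on the size of a coreset.

Collect nodes in a buffer until its size reaches $S$, and then replace them by a coreset of level $0$. Whenever two coresets have the same level, replace them by a coreset of their union, one level higher. There are $O(\log 2n)$ levels.

An arriving node $\mu$ may itself be too large to store. We therefore first run the same scheme with $k=1$ on its pairs, treating each pair as a node. When $\mu$ ends, let $\mu'$ be the sum of all nodes held by this inner scheme. For one center, the cost is linear in the measure. Hence $f_{\mu'}=(1\pm\varepsilon')^{O(\log 2m)}f_\mu$ everywhere, and the same holds for $F_{\mu'}$ and $F_\mu$. The node $\mu'$ has $O(S\log 2m)$ locations, and we pass it to the outer scheme.

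There are $O(nm)$ calls to Theorem 12. If they all succeed, Observation 19 shows that the stored nodes form a $(k,\varepsilon/3)$-coreset. A final call with parameters $\varepsilon/3$ and $\delta/2$ gives the output. At all times, $O(S\log(2nm))$ points and numbers are stored. Each pair triggers $O(\log(2nm))$ calls on inputs of at most that size. □

For $k\ge2$, Theorem 18 shows that this number of stored points is optimal up to logarithmic factors among algorithms that hold a coreset explicitly. It does not give a lower bound on the bits used by other kinds of sketches.
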